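\documentclass[10pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\usepackage[authoryear]{natbib}
\bibpunct{(}{)}{,}{a}{}{;}

\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{Nash's theorem with higher-order functionals and infinitely many players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hedges' generalisation of Nash's theorem to finite games defined by quantifiers is extended to any number of players, with compact metrisable sets of moves. As before, the quantifiers are attained and have closed graphs and convex values. The players share a bounded, strongly measurable outcome function with values in a Banach space, which need only be continuous in finitely many moves at a time. If the space is B-convex, then some mixed strategy profile satisfies any prescribed finite set of players exactly, and all the others to within any given $\epsilon > 0$. For infinitely many players it is proven that neither B-convexity nor the uniform tolerance $\epsilon$ can be weakened. Approximate Nash equilibria are deduced for two classes of classical games with infinitely many players and discontinuous payoffs.
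\end{abstract}

\section{Introduction}

A player who must choose from a set $X$ of moves, knowing how everybody else will behave, is faced with a function $p : X \to R$ giving the outcome of each move. A classical player has $R = \mathbb R$ and is content only with the outcome
\[ \max_{x \in X} p(x) \]
In the theory of \citet{escardo11} the operator $\max$ is replaced by a \emph{quantifier}, a higher-order function $\varphi$ which assigns to each $p$ a set $\varphi(p) \subseteq R$ of acceptable outcomes. An equilibrium is then a strategy profile whose outcome every player accepts. \citet[theorem 3]{hedges13} proved that Nash's theorem survives this change: a game with finitely many players and finitely many moves has an equilibrium in mixed strategies, provided that its quantifiers have closed graphs and convex values, and that in every situation some move leads to an acceptable outcome.

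What happens when there are infinitely many players? If outcomes are continuous in the product topology, the usual fixed point argument still works. This was shown for classical games by \citet{peleg69}, and the multilinear games of \citet[theorem 2]{hedges13} are of the same kind. But continuity says that the outcome is almost decided by a fixed finite set of players, and so it excludes even an election decided by the limiting share of the vote. Without continuity, Peleg found a game with no equilibrium. In an example of \citet{voorneveld10}, countably many players with two moves each all wish to be in the minority, and there is not even an approximate equilibrium. Further examples are given in \citep{rachmilevitch16, rachmilevitch20}.

The general existence theorems known to us for discontinuous games with infinitely many players avoid these examples by changing the model. \citet{hart89} allow the players to correlate their moves by a finitely additive measure. \citet{flesch21} and \citet{khan26} use finitely additive strategies, and the latter obtain an equilibrium in every game with bounded payoffs. \citet{ashkenazi21} let the game be repeated forever, with payoffs that ignore any finite number of rounds. On the other hand, later work on players who do not maximise a utility has compared solution concepts \citep{hedges15}, or has obtained mixed equilibria of finite games from Kakutani's theorem \citep{gemp26}.

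In this paper the game is played once, and the players randomise independently with ordinary probability measures. We use instead a feature which the language of quantifiers makes visible. The players may all be judging the \emph{same} outcome, each by a different criterion, and then the geometry of the outcome space $R$ limits how many of them can matter at once. We take $R$ to be a Banach space and the outcome function to be bounded and measurable, with separable range. The sets of moves are compact and metrisable, and continuity is required only in finitely many moves at a time, which is no condition at all when the sets of moves are finite. The \emph{error} of a player is the distance from the expected outcome to the set of outcomes that the player accepts.

Suppose that $R \neq \{0\}$ and that player $i$ will tolerate an error $\epsilon_i \geq 0$, the tolerances being bounded. Our main result is that every such game, with quantifiers as in Hedges' theorem, has an equilibrium within these tolerances if and only if
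\begin{itemize}
\item there are finitely many players; or
\item $R$ is B-convex, and all but finitely many of the $\epsilon_i$ exceed a common positive number.
\end{itemize}
The first alternative contains Hedges' theorem. The second is, to our knowledge, new even when $R$ is finite-dimensional. B-convexity was introduced by \citet{beck62} to characterise the spaces satisfying a strong law of large numbers. It holds for finite-dimensional spaces, for Hilbert spaces and for $L^r$ with $1 < r < \infty$.

Section 3 defines the games and their equilibria. Section 4 treats finitely many players, and shows that for B-convex $R$ an approximate equilibrium can be reached from any given profile by moving a total probability which is bounded independently of the number of players (theorem \ref{finite-thm}). The estimate used is a vector-valued relative of the bounds on the number of pivotal players in \citep{fudenberg98, alnajjar00}. In section 5 a Baire category argument supplies a starting profile from which one can pass to the limit, and this gives the existence theorem (theorem \ref{existence-thm}). In section 6 a game with no approximate equilibrium is built in every space that is not B-convex, which completes the characterisation (theorem \ref{main-thm}). Section 7 gives consequences for exact equilibria and for classical games.

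\section{Preliminaries}

We write $\N = \{1, 2, \ldots\}$. If $\sigma$ is a tuple then $\sigma(i \mapsto x)$ is the result of replacing its $i$th component by $x$. For a sequence $\sigma$, the first $k$ terms form $\sigma_{\leq k}$ and the remaining terms form $\sigma_{>k}$. Banach spaces are real, $R^*$ is the dual of $R$, and integrals of vector-valued functions are Bochner integrals.

Let $X$ be a nonempty compact metrisable space and $R$ a Banach space. The continuous functions $X \to R$ form a Banach space $C(X, R)$ under the supremum norm, which is separable if $R$ is. The Borel probability measures on $X$, with the weak$^*$ topology, form a compact, metrisable and convex subset $P(X)$ of a locally convex space. We identify a point of $X$ with the point mass there, and extend each $p \in C(X,R)$ to an affine function on $P(X)$ by
\[ p(\beta) = \int_X p \, d\beta \]

\begin{lemma}\label{integration}
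The map $(p, \beta) \mapsto p(\beta)$ is continuous from $C(X,R) \times P(X)$ to $R$. Consequently, if a continuous $R$-valued function on a finite product of compact metrisable spaces is integrated in some of its variables, the resulting function of the other variables depends continuously, in the supremum norm, on the probability measures used.
\end{lemma}

\begin{proof}
By a partition of unity, $p$ is a uniform limit of finite sums $\sum_j h_j y_j$ with $h_j \in C(X, \mathbb R)$ and $y_j \in R$, and the integral of such a sum is continuous in $\beta$. The first claim follows because $\| p(\beta) - p'(\beta) \| \leq \| p - p' \|$. For the second, integrate one variable at a time, using $C(X \times Y, R) \cong C(X, C(Y,R))$.
\end{proof}

A Banach space \emph{contains $\ell^1_n$ uniformly} if for every $n$ its unit ball contains vectors $e_1, \ldots, e_n$ such that
\begin{equation}\label{l1}
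\Big\| \sum_j a_j e_j \Big\| \geq \frac12 \sum_j |a_j| \quad \hbox{for all real } a_1, \ldots, a_n
\end{equation}
Otherwise it is called \emph{B-convex}. It has \emph{type} $r \in (1,2]$ with constant $T$ if
\[ \E \Big\| \sum_j \theta_j y_j \Big\| \leq T \Big( \sum_j \| y_j \|^r \Big)^{1/r} \]
for all finite families of vectors $y_j$, where the $\theta_j$ are independent uniformly random signs. The following facts are proven in \citep[chapter 13]{diestel95}.

\begin{theorem}[\citealp{giesy66, pisier73}]\label{type-thm}
A Banach space is B-convex iff its dual is B-convex, and iff it has type $r$ for some $r \in (1,2]$.
\end{theorem}

Type is preserved by adding a finite-dimensional direct summand. Therefore if $R$ is not B-convex, neither is any closed subspace of finite codimension in $R$.

\bigskip

\textbf{A note on descriptive set theory.} Two facts about Baire category are needed \citep[theorems 8.38 and 8.41]{kechris95}. Firstly, a Borel function from a Polish space to a separable metric space has a continuous restriction to some comeagre set. Secondly, if $Y$ and $Z$ are Polish and $G \subseteq Y \times Z$ is comeagre, then $\{ y \mid (y,z) \in G \}$ is comeagre for all $z$ in a comeagre set. The latter is the Kuratowski-Ulam theorem.

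\section{Measurable games}

We begin with the quantifiers. They will only be applied to continuous functions, so we do not define them elsewhere.

\begin{definition}[Admissible quantifier]
Let $X$ be a nonempty compact metrisable space and $R$ a Banach space. A \emph{quantifier} is a function $\varphi$ from $C(X,R)$ to the subsets of $R$. It is \emph{admissible} iff
\begin{itemize}
\item its graph $\{ (p,y) \mid y \in \varphi(p) \}$ is closed in $C(X,R) \times R$;
\item each $\varphi(p)$ is convex;
\item for each $p$ there is $\beta \in P(X)$ with $p(\beta) \in \varphi(p)$.
\end{itemize}
If $\beta$ can always be taken to be a point of $X$, we say that $\varphi$ is \emph{attained by a selection function}.
\end{definition}

For finite $X$ these are the conditions of \citet{hedges13}, except that the acceptable outcome may be reached by a mixed move. Note that each $\varphi(p)$ is closed and nonempty.

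\begin{definition}[Measurable game]
A \emph{measurable game} is a tuple
\[ \mathcal G = (I, (X_i)_{i \in I}, R, q, (\varphi_i)_{i \in I}) \]
in which
\begin{itemize}
\item $I$ is a nonempty set of \emph{players}, of any cardinality;
\item each $X_i$ is a nonempty compact metrisable space of \emph{moves};
\item $R$ is a Banach space of \emph{outcomes};
\item the \emph{outcome function} $q$ from $S = \prod_{i \in I} X_i$ to $R$ is bounded, has separable range, and is measurable for the product of the Borel $\sigma$-algebras;
\item $q$ is jointly continuous in any finite set of its variables when the others are held fixed;
\item each $\varphi_i$ is an admissible quantifier on $C(X_i, R)$.
\end{itemize}
\end{definition}

When the $X_i$ are finite the continuity condition is automatic. For infinite $X_i$ it cannot simply be omitted, even with two players \citep{sion57}.

\begin{definition}[Mixed strategies and unilateral maps]
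A \emph{mixed strategy profile} of $\mathcal G$ is an element $\sigma$ of $M = \prod_{i \in I} P(X_i)$. Its \emph{expected outcome} $q^*(\sigma)$ is the integral of $q$ against the product of the $\sigma_i$. The $i$th \emph{unilateral map} is given by
\[ \U^i(\sigma)(x) = q^*(\sigma(i \mapsto x)) \qquad (x \in X_i) \]
\end{definition}

By dominated convergence $\U^i(\sigma) \in C(X_i,R)$, and by Fubini's theorem
\begin{equation}\label{fubini}
q^*(\sigma) = \U^i(\sigma)(\sigma_i)
\end{equation}

\begin{definition}[Equilibrium]
The \emph{error} of player $i$ at $\sigma \in M$ is
\[ \err_i(\sigma) = \dist \big( q^*(\sigma), \varphi_i(\U^i(\sigma)) \big) \]
Given numbers $\epsilon_i \geq 0$, we call $\sigma$ an \emph{$(\epsilon_i)$-equilibrium} iff $\err_i(\sigma) \leq \epsilon_i$ for every $i \in I$. It is an \emph{exact equilibrium} iff all the errors are $0$.
\end{definition}

Since the values of $\varphi_i$ are closed, $\sigma$ is an exact equilibrium iff $q^*(\sigma) \in \varphi_i(\U^i(\sigma))$ for all $i$. This is Hedges' mixed strategy equilibrium.

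One more piece of notation will be used in the next two sections. For $\tau, \beta \in M$ and $\lambda \in [0,1]^I$ we define $\tau[\lambda, \beta] \in M$ by
\[ \tau[\lambda,\beta]_i = (1 - \lambda_i) \tau_i + \lambda_i \beta_i \]
We think of $\tau$ as a \emph{default}, which player $i$ abandons for $\beta_i$ with probability $\lambda_i$. Thus $\sum_i \lambda_i$ is the expected number of players who abandon the default.

\section{Finitely many players}

In this section $I$ is finite, so $q$ is continuous. We look for an equilibrium in which few players abandon a given default. The first step is to show that players who randomise cannot all have a large effect on the outcome.

\begin{lemma}\label{influence}
Let $\mathcal G$ be a measurable game with $I$ finite and $\| q \| \leq 1$ everywhere. Let $\sigma = \tau[\lambda,\beta]$ and $A \subseteq I$, and put
\[ D_i = \U^i(\sigma)(\beta_i) - \U^i(\sigma)(\tau_i) \qquad \Lambda = \sum_{i \in A} \lambda_i \]
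If $R^*$ has type $r$ with constant $T$ then
\[ \sum_{i \in A} \lambda_i (1 - \lambda_i) \| D_i \| \leq 2 T \Lambda^{1/r} \]
If $R$ is a Hilbert space then the left hand side is at most $\Lambda^{1/2}$.
\end{lemma}

\begin{proof}
Let $\xi_i \in \{0,1\}$, for $i \in I$, be independent random variables with means $\lambda_i$, and let $Q = q^*(\tau[\xi,\beta])$. Then $\| Q \| \leq 1$. Because $q^*$ is affine in each variable,
\[ \E [Q \mid \xi_i] = \U^i(\sigma)(\tau_i) + \xi_i D_i \]
and therefore $\E [(\xi_i - \lambda_i) Q] = \lambda_i (1 - \lambda_i) D_i$. Choose $f_i$ in the unit ball of $R^*$ with $f_i(D_i) = \| D_i \|$. With all sums taken over $A$, we obtain
\[ \sum \lambda_i (1 - \lambda_i) \| D_i \| = \E \sum (\xi_i - \lambda_i) f_i(Q) \leq \E \Big\| \sum (\xi_i - \lambda_i) f_i \Big\| \]
In a Hilbert space the square of the last expression is at most $\sum \lambda_i(1 - \lambda_i) \leq \Lambda$.

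In general, let $\xi'$ be an independent copy of $\xi$ and let the $\theta_i$ be random signs independent of both. By Jensen's inequality and the symmetry of the variables $\xi_i - \xi_i'$,
\begin{align*}
\E \Big\| \sum (\xi_i - \lambda_i) f_i \Big\|
&\leq \E \Big\| \sum (\xi_i - \xi_i') f_i \Big\|
= \E \Big\| \sum \theta_i (\xi_i - \xi_i') f_i \Big\| \\
&\leq 2 \, \E \Big\| \sum \theta_i \xi_i f_i \Big\|
\leq 2T \, \E \Big[ \Big( \sum \xi_i \Big)^{1/r} \Big]
\leq 2T \Lambda^{1/r} \qedhere
\end{align*}
\end{proof}

The lemma says nothing about a player with $\lambda_i = 1$. We therefore let each player move towards an acceptable strategy only as far as is needed to bring the error down to $\epsilon$. As in Hedges' proof, a profile consistent with this behaviour is found by the following theorem.

\begin{theorem}[\citealp{fan52, glicksberg52}]\label{kfg}
Let $W$ be a nonempty compact convex set in a Hausdorff locally convex space. If a correspondence $B$ from $W$ to itself has closed graph and nonempty convex values, then $w \in B(w)$ for some $w \in W$.
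\end{theorem}

\begin{theorem}[Existence theorem for finitely many players]\label{finite-thm}
Let $\mathcal G$ be a measurable game with $I$ finite and $\| q \| \leq 1$ everywhere. Let $J \subseteq I$, $\epsilon > 0$ and $\tau \in M$. Then there is a profile $\sigma = \tau[\lambda,\beta]$ such that, writing $p_i = \U^i(\sigma)$, we have for every player $i$
\begin{equation}\label{certificate}
p_i(\beta_i) \in \varphi_i(p_i) \qquad \quad
\| p_i(\beta_i) - p_i(\sigma_i) \| \leq \begin{cases}
0 &\hbox{ if } i \in J \\
\epsilon &\hbox{ if } i \notin J
\end{cases}
\end{equation}
In particular the errors are $0$ on $J$ and at most $\epsilon$ elsewhere. Moreover, if $R^*$ has type $r$ with constant $T$ then
\[ \sum_{i \notin J} \lambda_i \leq (2T/\epsilon)^{r/(r-1)} \]
and if $R$ is a Hilbert space then $\sum_{i \notin J} \lambda_i \leq \epsilon^{-2}$.
\end{theorem}

\begin{proof}
Let $W = [0,1]^I \times M$. For $(\lambda,\beta) \in W$ put
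\[ \sigma = \tau[\lambda,\beta] \qquad p_i = \U^i(\sigma) \qquad D_i = p_i(\beta_i) - p_i(\tau_i) \]
By lemma \ref{integration} these depend continuously on $(\lambda,\beta)$. Let $B(\lambda,\beta)$ be the set of $(\lambda',\beta') \in W$ such that for all $i$
\[ p_i(\beta_i') \in \varphi_i(p_i) \qquad \quad
\lambda_i' = \begin{cases}
1 &\hbox{ if } i \in J \\
1 - \epsilon / \max(\epsilon, \| D_i \|) &\hbox{ if } i \notin J
\end{cases} \]
This set is nonempty and convex because the quantifiers are admissible and $p_i(\beta_i')$ is affine in $\beta_i'$. The graph of $B$ is closed, since the graph of $\varphi_i$ is closed and the pair $(p_i, p_i(\beta_i'))$ is a continuous function of $(\lambda,\beta,\beta')$. By theorem \ref{kfg} there is a fixed point $(\lambda,\beta)$.

At this point the first half of \eqref{certificate} holds, and
\[ p_i(\beta_i) - p_i(\sigma_i) = (1 - \lambda_i) D_i \]
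For $i \in J$ this vector is $0$. For $i \notin J$ its norm is $\min(\epsilon, \| D_i \|)$. This proves \eqref{certificate}, and the statement about errors follows by \eqref{fubini}.

If $i \notin J$ and $\lambda_i > 0$ then $\| D_i \| > \epsilon$, so $(1 - \lambda_i) \| D_i \| = \epsilon$. Hence
\[ \lambda_i (1 - \lambda_i) \| D_i \| = \epsilon \lambda_i \quad \hbox{for every } i \notin J \]
Lemma \ref{influence} with $A = I \setminus J$ now gives $\epsilon \Lambda \leq 2T\Lambda^{1/r}$, and $\epsilon \Lambda \leq \Lambda^{1/2}$ in a Hilbert space. These are the stated bounds.
\end{proof}

The condition $\| q \| \leq 1$ can always be arranged by multiplying the norm of $R$ by a constant. Taking $J = I$, we see that every measurable game with finitely many players has an exact equilibrium.

This includes Hedges' theorem, although there each player has a separate outcome function $q_i$ from the finite set $S$ to a topological vector space $R_i$. Take $R = \mathbb R^S$ and let $q(x)$ be the basis vector indexed by $x$. Let $\psi_i : R \to R_i$ be the linear map with $\psi_i \circ q = q_i$, which is continuous since $R$ is finite-dimensional. The quantifier
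\[ p \mapsto \psi_i^{-1} (\varphi_i (\psi_i \circ p)) \]
inherits a closed graph, convex values and attainment from $\varphi_i$. The exact equilibria of the resulting measurable game are precisely the mixed equilibria of the original game.

The order $\epsilon^{-2}$ is the best possible for Hilbert spaces. Take $n$ players with moves $\{0,1\}$ and default $0$, and let $q(x) = x/\sqrt n \in \mathbb R^n$ and $\varphi_i(p) = \{ p(1) \}$. For the errors to be at most $\epsilon = 1/(2 \sqrt n)$, everybody must play $1$ with probability at least $1/2$. This forces $\sum_i \lambda_i \geq n/2 = \epsilon^{-2}/8$.

\section{Infinitely many players}

The plan is to fix all but the first $\nu$ players at a default, apply theorem \ref{finite-thm}, and let $\nu$ tend to infinity. The difficulty is that the players who abandon the default may drift off to infinity and take their effect with them. Suppose for example that the moves are $0$ and $1$, and $q(x) = \max_i x_i$. The profile in which only player $\nu$ plays $1$ converges to the zero profile, but its outcome does not converge to $0$. We show that this cannot happen if the default is well chosen.

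In lemmas \ref{sections}--\ref{limit} we fix a measurable game with $I = \N$ and $\| q \| \leq 1$. Then $S$ and $M$ are compact and metrisable, and $q$ is Borel. Let $R_0$ be the closed linear span of the range of $q$. For $m \in \N$ let $Z_m$ be the separable Banach space $C(X_1 \times \cdots \times X_m, R_0)$, and define $F_m : M \to Z_m$ by
\[ F_m(\sigma)(x_1, \ldots, x_m) = q^*(x_1, \ldots, x_m, \sigma_{m+1}, \sigma_{m+2}, \ldots) \]
The right hand side is continuous in $(x_1, \ldots, x_m)$ by dominated convergence. Note that $F_m(\sigma)$ depends only on $\sigma_{>m}$.

\begin{lemma}\label{sections}
The maps $F_m$ have the following properties.
\begin{enumerate}
\item[(a)] $F_m$ is Borel.
\item[(b)] For every $k$, $F_m(\sigma)$ is continuous in $\sigma_{\leq k}$ when $\sigma_{>k}$ is fixed.
\item[(c)] Let $\sigma = \tau[\lambda,\beta]$ and $A \subseteq \N$, and let $\sigma'$ be obtained from $\sigma$ by replacing $\sigma_i$ with $\tau_i$ for all $i \in A$. Then $\| F_m(\sigma) - F_m(\sigma') \| \leq 2 \sum_{i \in A} \lambda_i$.
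\end{enumerate}
\end{lemma}

\begin{proof}
(a) For every bounded Borel function $h : S \to \mathbb R$, the integral of $h$ against the product of the $\sigma_i$ is a Borel function of $\sigma$. Indeed it is continuous when $h$ is a continuous function of finitely many coordinates, and the general case follows by the monotone class theorem. Hence $\sigma \mapsto f(F_m(\sigma)(x))$ is Borel for each $f \in R_0^*$ and $x \in X_1 \times \cdots \times X_m$. The norm of $Z_m$ is the supremum of countably many functionals of the form $z \mapsto f(z(x))$. So the inverse image under $F_m$ of each ball is Borel, which suffices because $Z_m$ is separable.

(b) We may assume $k > m$. Then $F_m(\sigma)$ is obtained by integrating $F_k(\sigma)$ against $\sigma_{m+1}, \ldots, \sigma_k$. The continuous function $F_k(\sigma)$ does not depend on $\sigma_{\leq k}$, so lemma \ref{integration} applies.

(c) For each $i \in A$, moves with laws $\sigma_i$ and $\tau_i$ can be coupled so as to differ with probability at most $\lambda_i$. Doing this independently for all $i \in A$, and using identical moves for the other players, we couple the two random elements of $S$ so that they differ with probability at most $\sum_{i \in A} \lambda_i$. Any two values of $q$ are at distance at most $2$.
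\end{proof}

\begin{definition}[Stable default]
A profile $\tau \in M$ is a \emph{stable default} iff for every $m \in \N$ and $\delta > 0$ there is $n \geq m$ such that
\[ \| F_m(\sigma) - F_m(\tau) \| \leq \delta \]
whenever the set $\{ i \mid \sigma_i \neq \tau_i \}$ is finite and contains no $i$ with $m < i \leq n$.
\end{definition}

In other words, no finite coalition of sufficiently late players can do much to change the game faced by the first $m$ players.

\begin{lemma}\label{stable}
A stable default exists.
\end{lemma}

\begin{proof}
By lemma \ref{sections}(a) there is a comeagre set $G \subseteq M$ to which every $F_m$ has a continuous restriction. By the Kuratowski-Ulam theorem, applied once for each $k$, and the Baire category theorem, we can choose $\tau \in G$ such that for every $k$ the set
\[ G_k = \Big\{ \pi \in \prod_{i \leq k} P(X_i) \ \Big| \ (\pi, \tau_{>k}) \in G \Big\} \]
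is comeagre, and hence dense.

Let $m$ and $\delta$ be given. Since $\tau \in G$, there are $n \geq m$ and an open neighbourhood $V$ of $\tau_{\leq n}$ such that
\begin{equation}\label{on-G}
\| F_m(\rho) - F_m(\tau) \| \leq \delta \quad \hbox{for all } \rho \in G \hbox{ with } \rho_{\leq n} \in V
\end{equation}
Let $\sigma$ be as in the definition. Because $F_m$ ignores the first $m$ coordinates we may assume $\sigma_{\leq n} = \tau_{\leq n}$. Choose $k \geq n$ with $\sigma_{>k} = \tau_{>k}$, and a sequence $\pi^l \longrightarrow \sigma_{\leq k}$ with $\pi^l \in G_k$. For large $l$ the inequality \eqref{on-G} applies to $\rho = (\pi^l, \tau_{>k})$. By lemma \ref{sections}(b) it passes to the limit $\sigma$.
\end{proof}

\begin{lemma}\label{limit}
Let $\tau$ be a stable default. Let $\sigma^\nu = \tau[\lambda^\nu, \beta^\nu]$ be a sequence of profiles in which each $\lambda^\nu$ has finitely many nonzero terms. Suppose that $\lambda_i^\nu \longrightarrow \lambda_i$ and $\beta_i^\nu \longrightarrow \beta_i$ for each $i$, and that $\sum_i \lambda_i < \infty$. Put $\sigma = \tau[\lambda,\beta]$. Then $\U^i(\sigma^\nu) \longrightarrow \U^i(\sigma)$ in $C(X_i,R)$ for each $i$.
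\end{lemma}

\begin{proof}
Fix $i$ and $\delta > 0$. Choose $m \geq i$ with $\sum_{j > m} \lambda_j < \delta$, and let $n$ be given by the stability of $\tau$. By lemma \ref{sections}(c),
\[ \| F_m(\sigma) - F_m(\tau) \| \leq 2\delta \]
For large $\nu$ we have $\sum_{m < j \leq n} \lambda_j^\nu < \delta$. Resetting the coordinates $m < j \leq n$ of $\sigma^\nu$ to the default then changes $F_m(\sigma^\nu)$ by at most $2\delta$, and produces a profile to which the definition of stability applies. Therefore $\| F_m(\sigma^\nu) - F_m(\tau) \| \leq 3\delta$, and so
\[ \| F_m(\sigma^\nu) - F_m(\sigma) \| \leq 5\delta \]

Now $\U^i(\sigma^\nu)$ is the integral of $F_m(\sigma^\nu)$ against the measures $\sigma_j^\nu$ with $j \leq m$ and $j \neq i$. It is thus within $5\delta$ of the integral of the fixed function $F_m(\sigma)$ against the same measures. Since $\sigma_j^\nu \longrightarrow \sigma_j$, the latter integral converges to $\U^i(\sigma)$ by lemma \ref{integration}. Hence
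\[ \limsup_\nu \| \U^i(\sigma^\nu) - \U^i(\sigma) \| \leq 5\delta \]
and $\delta$ was arbitrary.
\end{proof}

\begin{theorem}[Existence theorem for measurable games]\label{existence-thm}
Let $\mathcal G$ be a measurable game whose outcome space is B-convex. Let $J$ be a finite set of players and let $\epsilon > 0$. Then there is a mixed strategy profile $\sigma$ with $\err_i(\sigma) = 0$ for all $i \in J$ and $\err_i(\sigma) \leq \epsilon$ for all $i \in I$.
\end{theorem}

\begin{proof}
After rescaling the norm and $\epsilon$ we may assume $\| q \| \leq 1$, and by theorem \ref{finite-thm} we may assume that $I$ is infinite. The range of $q$ has a countable base, and each set in the product $\sigma$-algebra depends on countably many coordinates. So $q$ depends only on the moves of some countably infinite set of players. For any other player $\U^i(\sigma)$ is the constant function with value $q^*(\sigma)$, and admissibility gives $\err_i(\sigma) = 0$ for all $\sigma$. We may therefore discard those players and assume $I = \N$.

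Let $\tau$ be a stable default, given by lemma \ref{stable}. For each $\nu$ with $J \subseteq \{1, \ldots, \nu\}$, consider the game played by the first $\nu$ players with outcome function $F_\nu(\tau)$. Apply theorem \ref{finite-thm} to it with default $\tau_{\leq \nu}$, obtaining $\lambda_i^\nu$ and $\beta_i^\nu$ for $i \leq \nu$. For $i > \nu$ put $\lambda_i^\nu = 0$ and $\beta_i^\nu = \tau_i$. Let
\[ \sigma^\nu = \tau[\lambda^\nu,\beta^\nu] \qquad p_i^\nu = \U^i(\sigma^\nu) \]
For $i \leq \nu$ the function $p_i^\nu$ is the same in $\mathcal G$ as in the $\nu$-player game, so $p_i^\nu$, $\beta_i^\nu$ and $\sigma_i^\nu$ satisfy \eqref{certificate}. By theorem \ref{type-thm}, $R^*$ has some type $r > 1$ with some constant $T$, and hence
\[ \sum_i \lambda_i^\nu \leq |J| + (2T/\epsilon)^{r/(r-1)} \]

By compactness we may pass to a subsequence along which $\lambda_i^\nu \longrightarrow \lambda_i$ and $\beta_i^\nu \longrightarrow \beta_i$ for each $i$. The bound above does not depend on $\nu$, so $\sum_i \lambda_i < \infty$. Put $\sigma = \tau[\lambda,\beta]$ and $p_i = \U^i(\sigma)$. By lemmas \ref{limit} and \ref{integration},
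\[ p_i^\nu \longrightarrow p_i \qquad p_i^\nu(\beta_i^\nu) \longrightarrow p_i(\beta_i) \qquad p_i^\nu(\sigma_i^\nu) \longrightarrow p_i(\sigma_i) \]
Since each $\varphi_i$ has closed graph, \eqref{certificate} holds in the limit for every $i \in \N$. By \eqref{fubini} the errors at $\sigma$ are as required.
\end{proof}

Note that no uniformity was asked of the quantifiers, and that the number of moves may grow arbitrarily fast from one player to the next.

\section{Games without equilibria}

We now show that theorem \ref{existence-thm} is sharp in both the tolerances and the outcome space. In the games of this section all players have the moves $\{0,1\}$, and we identify $\sigma_i$ with the probability of playing $1$.

\begin{definition}[Sign quantifier]
Let $s : R \to \mathbb R$ be continuous. The \emph{sign quantifier} of $s$ is
\[ \varphi_s(p) = \begin{cases}
\{ p(1) \} &\hbox{ if } s(p(1) - p(0)) > 0 \\
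\{ p(0) \} &\hbox{ if } s(p(1) - p(0)) < 0 \\
\hbox{the segment from $p(0)$ to $p(1)$} &\hbox{ if } s(p(1) - p(0)) = 0
\end{cases} \]
\end{definition}

Every value of $\varphi_s$ is a convex subset of the segment and contains one of its ends. The graph is closed because the first two cases are given by open conditions. So $\varphi_s$ is admissible and attained by a selection function. When $R = \mathbb R$ and $s$ is the identity it is the quantifier $\max$. If player $i$ has quantifier $\varphi_s$, and $D_i = \U^i(\sigma)(1) - \U^i(\sigma)(0)$, then
\begin{equation}\label{sign-error}
\err_i(\sigma) = \begin{cases}
(1 - \sigma_i) \| D_i \| &\hbox{ if } s(D_i) > 0 \\
\sigma_i \| D_i \| &\hbox{ if } s(D_i) < 0
\end{cases}
\end{equation}

The tolerances are dealt with by a weighted form of the example in \citep{peleg69}.

\begin{lemma}\label{peleg}
For every Banach space $R \neq \{0\}$ there is a measurable game with players $\N$, outcome space $R$ and sign quantifiers which has no $(4^{-i})$-equilibrium.
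\end{lemma}

\begin{proof}
Choose a unit vector $e \in R$ and $f \in R^*$ with $f(e) = 1$. Give every player the quantifier $\varphi_f$, and let
\[ q(x) = \pm \sum_i 2^{-i} x_i \, e \]
where the sign is positive iff only finitely many $x_i$ equal $1$. By the Borel-Cantelli lemmas, under a profile $\sigma$ the sign is almost surely positive if $\sum_i \sigma_i < \infty$ and almost surely negative otherwise. No single player can change it, so $D_i = \pm 2^{-i} e$ with the same sign. Suppose that $\err_i(\sigma) \leq 4^{-i}$ for all $i$. If $\sum_i \sigma_i < \infty$ then \eqref{sign-error} gives $\sigma_i \geq 1 - 2^{-i}$ for all $i$, and if $\sum_i \sigma_i = \infty$ it gives $\sigma_i \leq 2^{-i}$ for all $i$. Both cases are contradictory.
\end{proof}

The outcome space needs more work. A space which is not B-convex can record the moves of any finite set of players in a single vector of norm at most $1$, but it may be reflexive, and we cannot expect to record infinitely many moves in the same way. Our outcome function will therefore select a finite set of players containing somebody who ought to move, and record that set. The selection must survive the noise caused by mixed strategies. We obtain it from the following failure of the fixed point property.

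\begin{theorem}[\citealp{lin85}]\label{lin-sternfeld}
Let $K$ be a convex subset of a normed space which is not totally bounded. Then there is a Lipschitz map $H : K \to K$ with $\inf_{c \in K} \| H(c) - c \| > 0$.
\end{theorem}

\begin{lemma}\label{witness}
There are constants $\gamma > 0$ and $L \geq 1$, and functions $g_k, w_k : [0,1]^\N \to [0,1]$ for $k \in \N$, such that
\begin{enumerate}
\item[(a)] each $g_k$ and $w_k$ is Borel for the product topology and $L$-Lipschitz for the supremum metric;
\item[(b)] $\sum_k w_k(t) \leq 1$ for all $t$;
\item[(c)] for every $t$ there are $j \leq k$ with $w_k(t) \geq \gamma$ and $|g_j(t) - t_j| \geq \gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be the set of nonnegative sequences with sum at most $1$, regarded as a subset of the separable space of null sequences with the supremum norm. It is convex and not totally bounded. By theorem \ref{lin-sternfeld} there are $\gamma > 0$ and a Lipschitz map $H : K \to K$ with $\| H(c) - c \|_\infty \geq 4\gamma$ for all $c$. Define
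\[ h(c)_k = \max(H(c)_k - 2\gamma, 0) \]
Then $h : K \to K$ is Lipschitz and $\| h(c) - c \|_\infty \geq 2\gamma$. Moreover $h(c)$ has at most $1/(2\gamma)$ nonzero terms, so
\begin{equation}\label{sparse}
\sum_k | h(c)_k - h(c')_k | \leq \gamma^{-1} \| h(c) - h(c') \|_\infty
\end{equation}

For $t \in [0,1]^\N$ let $c(t) \in K$ be the sequence of increments of the running maximum,
\[ c(t)_k = \max_{j \leq k} t_j - \max_{j < k} t_j \]
where the empty maximum is $0$. It satisfies
\begin{equation}\label{records}
| c(t)_k - c(t')_k | \leq 2 \max_{j \leq k} | t_j - t_j' |
\end{equation}
The map $t \mapsto c(t)$ is therefore Lipschitz for the supremum metrics. It is also Borel for the product topology, because its coordinates are continuous and $K$ is separable. Put
\[ g_k(t) = \sum_{j \leq k} h(c(t))_j \qquad w_k(t) = \frac{c(t)_k + h(c(t))_k}{2} \]
Property (b) is clear, and (a) follows using \eqref{sparse}.

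Given $t$, choose $k$ with $| h(c(t))_k - c(t)_k | \geq 2\gamma$; this is possible because a null sequence attains its norm. Both terms are nonnegative, so $w_k(t) \geq \gamma$. The sequence $g(t) = (g_j(t))_j$ is nondecreasing, and hence $c(g(t)) = h(c(t))$. Now \eqref{records} with $t' = g(t)$ gives $j \leq k$ such that $| g_j(t) - t_j | \geq \gamma$.
\end{proof}

The recording is done by the next lemma, whose proof uses Mazur's method of constructing basic sequences.

\begin{lemma}\label{recording}
Suppose that $R$ is not B-convex, and let $N_1, N_2, \ldots$ be nonempty finite sets. Then there are continuous maps $v_k$ from $[-1,1]^{N_k}$ to the unit ball of $R$, and functionals $f_{k,i} \in R^*$ of norm at most $8$ for $i \in N_k$, such that for all $l$ and all $z \in [-1,1]^{N_l}$
\[ f_{k,i}(v_l(z)) = \begin{cases}
z_i &\hbox{ if } l = k \\
0 &\hbox{ otherwise}
\end{cases} \]
\end{lemma}

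\begin{proof}
We choose finite-dimensional subspaces $E_k \subseteq R$ and finite sets $\Phi_k$ of norm one functionals by recursion. The common kernel of $\Phi_1 \cup \cdots \cup \Phi_{k-1}$ is closed and has finite codimension, so it is not B-convex. In its unit ball choose vectors $e_{k,\omega}$, indexed by $\omega \in \{-1,1\}^{N_k}$, which satisfy \eqref{l1}, and let $E_k$ be their span. Then choose $\Phi_k$ such that
\[ \| u \| \leq 2 \max_{f \in \Phi_k} |f(u)| \quad \hbox{for all } u \in E_1 + \cdots + E_k \]

Consider a finite sum $u = \sum_l u_l$ with $u_l = \sum_\omega a_{l,\omega} e_{l,\omega}$. The members of $\Phi_k$ vanish on $E_l$ for $l > k$, so $\| u_1 + \cdots + u_k \| \leq 2 \| u \|$ for every $k$. Hence $\| u_k \| \leq 4 \| u \|$, and by \eqref{l1}
\[ \sum_\omega | a_{k,\omega} | \leq 8 \| u \| \]
Thus $u \mapsto \sum_\omega a_{k,\omega} \omega_i$ is a well defined functional of norm at most $8$ on the span of the $E_l$. Let $f_{k,i}$ be a Hahn-Banach extension of it. Finally let
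\[ v_k(z) = \sum_\omega \Big( \prod_{i \in N_k} \frac{1 + \omega_i z_i}{2} \Big) e_{k,\omega} \]
The coefficients form a probability distribution under which $\omega_i$ has mean $z_i$, and the required properties follow.
\end{proof}

It is a familiar device to turn a fixed point problem into a game by having players pursue the coordinates of a map; see for example \citep{babichenko16}. Here each coordinate is the average move of a large block of players.

\begin{theorem}\label{counterexample}
Suppose that $R$ is not B-convex, and let $b > 0$. Then there is a measurable game with players $\N$, outcome space $R$ and sign quantifiers in which, at every mixed strategy profile, some player has error greater than $b$.
\end{theorem}

\begin{proof}
Take $\gamma$, $L$, $g_k$ and $w_k$ from lemma \ref{witness}, and put
\[ d_j(t) = g_j(t) - t_j \in [-1,1] \qquad \eta = \frac{\gamma^2}{24L} \]
Each product $w_k d_j$ is $3L$-Lipschitz for the supremum metric. Partition the players into finite blocks $A_1, A_2, \ldots$ whose sizes $n_j$ satisfy $\sum_j n_j^{-1/2} \leq \eta$, and apply lemma \ref{recording} to the sets $N_k = A_1 \cup \cdots \cup A_k$.

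For $x \in [0,1]^\N$ let $a(x)_j$ be the average of $x_i$ over $i \in A_j$. For $x \in \{0,1\}^\N$ and $i \in A_j$ let $z_i(x) = x_i \, d_j(a(x))$. The outcome function is
\[ q(x) = \sum_k w_k(a(x)) \, v_k \big( (z_i(x))_{i \in N_k} \big) \]
The series converges absolutely and $\| q \| \leq 1$. Each term is Borel with separable range, and so the same is true of $q$. For $i \in A_j$ and $k \geq j$ we have
\begin{equation}\label{readout}
f_{k,i}(q(x)) = x_i \cdot (w_k d_j)(a(x))
\end{equation}
Player $i \in A_j$ is given the sign quantifier of the Lipschitz function
\[ s_i(u) = \sup_{k \geq j} f_{k,i}(u) + \inf_{k \geq j} f_{k,i}(u) \]

Let $\sigma$ be any mixed strategy profile and put $t = a(\sigma)$. Fix $j$ and $i \in A_j$, and let $x$ be drawn from $\sigma(i \mapsto 1)$. The variable $a(x)_l$ has variance at most $1/(4n_l)$. Its mean is $t_l$ when $l \neq j$, and is within $1/n_j$ of $t_j$ when $l = j$. Therefore
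\[ \E \| a(x) - t \|_\infty \leq \sum_l \E | a(x)_l - t_l | \leq \frac{1}{n_j} + \sum_l \frac{1}{2 \sqrt{n_l}} \leq 2\eta \]
Let $D_i = \U^i(\sigma)(1) - \U^i(\sigma)(0)$. By \eqref{readout} we have $f_{k,i}(D_i) = \E [ (w_k d_j)(a(x)) ]$ for $k \geq j$, and hence
\begin{equation}\label{estimate}
| f_{k,i}(D_i) - w_k(t) d_j(t) | \leq 6L\eta = \gamma^2/4 \quad \hbox{for all } k \geq j
\end{equation}

Now take $j$ as in lemma \ref{witness}(c), so that $|d_j(t)| \geq \gamma$ and $w_k(t) \geq \gamma$ for some $k \geq j$. Suppose first that $d_j(t) \geq \gamma$. As all the $w_k(t)$ are nonnegative, \eqref{estimate} shows that every $i \in A_j$ satisfies
\[ \sup_{k \geq j} f_{k,i}(D_i) \geq 3\gamma^2/4 \qquad \inf_{k \geq j} f_{k,i}(D_i) \geq -\gamma^2/4 \]
So $s_i(D_i) > 0$ and $\| D_i \| \geq 3\gamma^2/32$. Since $t_j \leq g_j(t) - \gamma \leq 1 - \gamma$, some $i \in A_j$ has $1 - \sigma_i \geq \gamma$. By \eqref{sign-error} this player has error at least $3\gamma^3/32$.

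If instead $d_j(t) \leq -\gamma$, then for every $i \in A_j$ the supremum is at most $\gamma^2/4$ and the infimum is at most $-3\gamma^2/4$. So $s_i(D_i) < 0$ and $\| D_i \| \geq 3\gamma^2/32$. Since $t_j \geq \gamma$, some $i \in A_j$ has $\sigma_i \geq \gamma$, and again has error at least $3\gamma^3/32$.

Finally, the $s_i$ are positively homogeneous, so multiplying $q$ by a positive constant multiplies all errors by that constant. Any constant greater than $32b/(3\gamma^3)$ gives the required game.
\end{proof}

Together with the previous section, these examples determine exactly when equilibria are guaranteed.

\begin{theorem}[Characterisation theorem]\label{main-thm}
Let $I$ be a nonempty set, $R \neq \{0\}$ a Banach space and $(\epsilon_i)_{i \in I}$ a bounded family of nonnegative numbers. The following are equivalent.
\begin{enumerate}
\item[(a)] Every measurable game with players $I$ and outcome space $R$ has an $(\epsilon_i)$-equilibrium.
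\item[(b)] Every such game in which each player has two moves, and each quantifier is attained by a selection function, has an $(\epsilon_i)$-equilibrium.
\item[(c)] Either $I$ is finite, or $R$ is B-convex and there is $\epsilon > 0$ such that $\epsilon_i \geq \epsilon$ for all but finitely many $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (c). If $I$ is finite, (a) follows from theorem \ref{finite-thm} with $J = I$. Otherwise it follows from theorem \ref{existence-thm} with $J = \{ i \mid \epsilon_i < \epsilon \}$. Clearly (a) implies (b).

Suppose that (c) fails, so that $I$ is infinite. If $R$ is not B-convex, let any countably infinite set of players play the game of theorem \ref{counterexample}, with $b$ a positive upper bound for the $\epsilon_i$. If $R$ is B-convex, then $\{ i \mid \epsilon_i < \epsilon \}$ is infinite for every $\epsilon > 0$. In this case choose distinct players $i_1, i_2, \ldots$ with $\epsilon_{i_k} \leq 4^{-k}$, and let them play the game of lemma \ref{peleg}. In both cases give any remaining players two moves, which $q$ ignores, and an arbitrary sign quantifier. The resulting game refutes (b).
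\end{proof}

\section{Exact equilibria and classical games}

Exact equilibria exist for infinitely many players if the tolerance is already part of their quantifiers. Say that $\varphi$ has \emph{margin} $\epsilon$ if for every $p$ there is $\beta \in P(X)$ such that $\varphi(p)$ contains the closed ball of radius $\epsilon$ about $p(\beta)$. Examples are the ball quantifier of \citet[section 5]{hedges13} and, for $R = \mathbb R$, the quantifier $\varphi(p) = [\max p - \epsilon, \infty)$.

\begin{theorem}
Let $\mathcal G$ be a measurable game with B-convex outcome space. If for some $\epsilon > 0$ all but finitely many of its quantifiers have margin $\epsilon$, then $\mathcal G$ has an exact equilibrium.
\end{theorem}

\begin{proof}
Let $J$ be the finite set of exceptions. For $i \notin J$ replace $\varphi_i$ by
\[ \varphi_i^-(p) = \bigcap_{\| u \| \leq \epsilon} (\varphi_i(p) - u) \]
Closed graphs and convex values are preserved by translations and intersections, so the margin makes $\varphi_i^-$ admissible. Apply theorem \ref{existence-thm} to the new game. Since $\varphi_i(p)$ is closed, it contains every point at distance at most $\epsilon$ from $\varphi_i^-(p)$.
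\end{proof}

In a classical game each player $i$ has a payoff function $u_i : S \to \mathbb R$. An \emph{$\epsilon$-Nash equilibrium} is a mixed strategy profile at which no player can increase their expected payoff by more than $\epsilon$.

\begin{theorem}\label{classical}
Consider a classical game with countably many players, finite sets of moves and bounded Borel payoff functions $u_i$. Suppose that either
\begin{enumerate}
\item[(a)] the family $\{ u_i \}$ is totally bounded in the supremum norm; or
\item[(b)] $\sup_{x \in S} \sum_i | u_i(x) |^r < \infty$ for some $1 \leq r < \infty$.
\end{enumerate}
Then the game has an $\epsilon$-Nash equilibrium for every $\epsilon > 0$.
\end{theorem}

\begin{proof}
Suppose first that $u_i = f_i \circ q$, where $q$ is a bounded Borel map to a separable B-convex space $R$ and the $f_i$ lie in the unit ball of $R^*$. The quantifiers
\[ \varphi_i(p) = \Big\{ y \in R \ \Big| \ f_i(y) \geq \max_{x \in X_i} f_i(p(x)) \Big\} \]
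are admissible, and player $i$ can gain at most $\err_i(\sigma)$ by deviating from $\sigma$. So theorem \ref{existence-thm} gives an $\epsilon$-Nash equilibrium.

In case (b) we may assume $r > 1$, since the condition for $r = 1$ implies the one for $r = 2$. Take $R = \ell^r$ and $q(x) = (u_i(x))_i$, with the coordinate functionals. In case (a), replace each $u_i$ by a function within $\epsilon/4$ of it, chosen from a fixed finite subfamily with $d$ members. These members are the coordinates of a map $q$ to the Euclidean space $\mathbb R^d$, so the modified game has an $(\epsilon/2)$-Nash equilibrium. This is an $\epsilon$-Nash equilibrium of the original game.
\end{proof}

Case (a) covers games between finitely many teams, the members of each team sharing a payoff. It also covers every Borel voting rule with finitely many alternatives, when the voters' utilities for the alternatives lie in $[0,1]$. Case (b) covers every Borel rule for dividing a bounded prize into nonnegative shares. It does not extend to $r = \infty$, because the minority game of \citet{voorneveld10} has payoffs in $\{0,1\}$ and has no $\epsilon$-Nash equilibrium for $\epsilon < 1/2$.

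\section{Conclusions}

With finitely many players, the existence of equilibria does not depend on the outcome space. With infinitely many players and a measurable outcome function, theorem \ref{main-thm} shows that approximate equilibria are guaranteed exactly when the outcome space is B-convex. We have kept Hedges' assumptions of closed graphs and convex values throughout. The proof is nonconstructive twice over, since it uses Baire category as well as a fixed point theorem, but the bound in theorem \ref{finite-thm} is explicit.

The players in theorem \ref{counterexample} compare outcomes by the nonlinear functions $s_i$, so the necessity of B-convexity has been proven for games defined by quantifiers. We do not claim it for the smaller class of games in which every player maximises a linear functional of norm at most $1$. It would be interesting to know which Banach spaces guarantee approximate equilibria in that class.

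\begin{thebibliography}{99}

\bibitem[Al-Najjar and Smorodinsky(2000)]{alnajjar00}
N.~I. Al-Najjar and R.~Smorodinsky. Pivotal players and the characterization of influence. \emph{Journal of Economic Theory}, 92:318--342, 2000.

\bibitem[Ashkenazi-Golan et~al.(2021)]{ashkenazi21}
G.~Ashkenazi-Golan, J.~Flesch, A.~Predtetchinski and E.~Solan. Equilibria in repeated games with countably many players and tail-measurable payoffs. arXiv:2106.03975, 2021.

\bibitem[Babichenko(2016)]{babichenko16}
Y.~Babichenko. Query complexity of approximate Nash equilibria. \emph{Journal of the ACM}, 63(4), 2016.

\bibitem[Beck(1962)]{beck62}
A.~Beck. A convexity condition in Banach spaces and the strong law of large numbers. \emph{Proceedings of the American Mathematical Society}, 13:329--334, 1962.

\bibitem[Diestel et~al.(1995)]{diestel95}
J.~Diestel, H.~Jarchow and A.~Tonge. \emph{Absolutely Summing Operators}. Cambridge University Press, 1995.

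\bibitem[Escard\'o and Oliva(2011)]{escardo11}
M.~Escard\'o and P.~Oliva. Sequential games and optimal strategies. \emph{Proceedings of the Royal Society A}, 467:1519--1545, 2011.

\bibitem[Fan(1952)]{fan52}
K.~Fan. Fixed-point and minimax theorems in locally convex topological linear spaces. \emph{Proceedings of the National Academy of Sciences}, 38:121--126, 1952.

\bibitem[Flesch et~al.(2021)]{flesch21}
J.~Flesch, D.~Vermeulen and A.~Zseleva. Legitimate equilibrium. \emph{International Journal of Game Theory}, 50:787--800, 2021.

\bibitem[Fudenberg et~al.(1998)]{fudenberg98}
D.~Fudenberg, D.~K. Levine and W.~Pesendorfer. When are nonanonymous players negligible? \emph{Journal of Economic Theory}, 79:46--71, 1998.

\bibitem[Gemp et~al.(2026)]{gemp26}
I.~Gemp, C.~Qian, M.~Lanctot and K.~Larson. Nash without numbers: a social choice approach to mixed equilibria in context-ordinal games. arXiv:2605.07996, 2026.

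\bibitem[Giesy(1966)]{giesy66}
D.~P. Giesy. On a convexity condition in normed linear spaces. \emph{Transactions of the American Mathematical Society}, 125:114--146, 1966.

\bibitem[Glicksberg(1952)]{glicksberg52}
I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proceedings of the American Mathematical Society}, 3:170--174, 1952.

\bibitem[Hart and Schmeidler(1989)]{hart89}
S.~Hart and D.~Schmeidler. Existence of correlated equilibria. \emph{Mathematics of Operations Research}, 14:18--25, 1989.

\bibitem[Hedges(2013)]{hedges13}
J.~Hedges. A generalisation of Nash's theorem with higher-order functionals. arXiv:1301.4845, 2013.

\bibitem[Hedges et~al.(2015)]{hedges15}
J.~Hedges, P.~Oliva, E.~Sprits, V.~Winschel and P.~Zahn. Higher-order game theory. arXiv:1506.01002, 2015.

\bibitem[Kechris(1995)]{kechris95}
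A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[Khan et~al.(2026)]{khan26}
M.~A. Khan, A.~P. Pedersen and M.~B. Stinchcombe. All games have equilibria. arXiv:2607.15452, 2026.

\bibitem[Lin and Sternfeld(1985)]{lin85}
P.~K. Lin and Y.~Sternfeld. Convex sets with the Lipschitz fixed point property are compact. \emph{Proceedings of the American Mathematical Society}, 93:633--639, 1985.

\bibitem[Peleg(1969)]{peleg69}
B.~Peleg. Equilibrium points for games with infinitely many players. \emph{Journal of the London Mathematical Society}, 44:292--294, 1969.

\bibitem[Pisier(1973)]{pisier73}
G.~Pisier. Sur les espaces de Banach qui ne contiennent pas uniform\'ement de $\ell^1_n$. \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie A}, 277:991--994, 1973.

\bibitem[Rachmilevitch(2016)]{rachmilevitch16}
S.~Rachmilevitch. Symmetry and approximate equilibria in games with countably many players. \emph{International Journal of Game Theory}, 45:709--717, 2016.

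\bibitem[Rachmilevitch(2020)]{rachmilevitch20}
S.~Rachmilevitch. A note on discontinuity and approximate equilibria in games with infinitely many players. \emph{Economics Letters}, 193:109267, 2020.

\bibitem[Sion and Wolfe(1957)]{sion57}
M.~Sion and P.~Wolfe. On a game without a value. In \emph{Contributions to the Theory of Games III}, pages 299--306. Princeton University Press, 1957.

\bibitem[Voorneveld(2010)]{voorneveld10}
M.~Voorneveld. The possibility of impossible stairways: tail events and countable player sets. \emph{Games and Economic Behavior}, 68:403--410, 2010.

\end{thebibliography}

\end{document}
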